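# Optimal Rates for Graph Topic Modeling: Anchor Documents and Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the topic mixture matrix $W$ when $n$ documents of length $N$ are the nodes of a known graph and $W$ changes across at most $s$ edges. Jung and Donnat (2024) stated an error bound for this model assuming one anchor document per topic. We show that no estimator attains their bound under their assumptions, and we find the missing term. With $a$ anchors per topic, we give a polynomial-time estimator whose Frobenius error is at most $(\sqrt q+\sqrt n\,\eta)/\sqrt N$, up to logarithmic factors, on every graph. Here $q$ is the largest number of components left by deleting $s$ edges, and $\eta$ is an isoperimetric constant depending on $s/a$. This rate is minimax up to logarithmic factors on grids, bounded-degree trees and vertex-transitive graphs. When anchors are plentiful, our bound improves on the earlier one. It needs no minimum word frequency, allows any vocabulary size, and applies even to one-word documents.

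## 1 Introduction

Suppose we observe $n$ independent documents, each made of $N$ words from a vocabulary of size $p$. In probabilistic latent semantic indexing (pLSI), the matrix $X\in\mathbb R^{n\times p}$ of word frequencies satisfies
$$
NX_i\sim\mathrm{Multinomial}(N,M_i),\qquad X=M+Z=WA+Z .
$$
The rows of the mixture matrix $W\in\mathbb R^{n\times K}$ and of the topic matrix $A\in\mathbb R^{K\times p}$ are probability vectors.

A short document says little about its own row of $W$. Often, however, the documents are the nodes of a known graph $\mathcal G$, and neighbors tend to have the same mixture. In tissue imaging, for example, documents are small adjacent regions and words are cell types. We ask how much the graph can reduce the error in $W$.

**Prior works.** Without a graph, Klopp et al. (2023) estimate $W$ with Frobenius error $K\sqrt{n\log(n+p)/N}$, provided each topic has an *anchor document*, meaning one devoted to that topic alone. They also prove a lower bound of order $\sqrt{n/N}$. Ke and Wang (2024) obtain comparable rates using anchor words.

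The closest work is that of Jung and Donnat (2024). They assume that $W$ changes across at most $s$ edges and combine an SVD with total-variation denoising. Their main result, Theorem 3, states that with probability $1-o(n^{-1})$,
$$
\min_{P}\|\widehat W-WP\|_F\le CK\sqrt{\frac{\log n}{N}}\Big(\sqrt{n_{\mathcal C}}+\rho(\Gamma)\sqrt{s\,\lambda_{\max}(L)}\Big).\tag{1}
$$
Here $P$ ranges over permutation matrices, $n_{\mathcal C}$ is the number of components of $\mathcal G$, $\Gamma$ is its incidence matrix, and $L=\Gamma^\top\Gamma$. The factor $\rho(\Gamma)$ is the largest column norm of $\Gamma^\dagger$ (Hütter and Rigollet, 2016). Their theorem prints $\lambda_{\max}(\Gamma)$, while their Lemma 1, on which it rests, gives $\lambda_{\max}(L)$. We use the latter form. The two agree up to constants when degrees are bounded.

Besides one anchor per topic, they assume
$$
\lambda_K(M)\ge c\,\lambda_1(W),\qquad \kappa(M)\vee\kappa(W)\le c^*,\qquad \min_j\sum_kA_{kj}\ge c_{\min}\frac{\log n}{N},\tag{2}
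$$
together with $\max(K,p)\le n$, $\sqrt K\le p$ and a lower bound on $N$. The last condition in (2) forces $p\lesssim KN/\log n$. We know of no later improvement of (1).

For denoising a scalar signal on a connected graph, Fan and Guan (2018) attain squared error of order $s\log n$ times the noise variance, with no factor $\rho(\Gamma)$. Denoising alone does not settle our question. The rows of $W$ are coordinates relative to the topics, so an error in one topic affects a constant fraction of the rows. Under an anchor document assumption, locating a topic means locating an extreme point of the signal.

### Contributions

a. We give a polynomial-time estimator and bound its error on every graph in terms of the number $a$ of anchors per topic (Theorem 2). Of the conditions in (2), we keep only a consequence of the first. When $a\ge n/K^2$, the bound is at most (1) with $\rho(\Gamma)\sqrt{\lambda_{\max}(L)}$ replaced by its minimum with 1 (Corollary 1).

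b. We show that the dependence on $a$ is necessary. Under the assumptions of Jung and Donnat, (1) fails for every estimator by a power of $n$ (Corollary 2).

c. We determine the minimax rate, up to logarithmic factors, on a class of graphs that includes grids, bounded-degree trees and all vertex-transitive graphs (Theorem 4). On grids of dimension at least two it is $(\sqrt s+\sqrt n\min\{1,s/a\})/\sqrt N$.

### Notations

We write $X_i,M_i,W_i,A_k$ for rows, viewed as column vectors, and $\|\cdot\|$ for the Euclidean norm. The $j$th largest singular value is $\lambda_j$, and $\kappa=\lambda_1/\lambda_K$. The probability simplex in $\mathbb R^k$ is $\Delta_k$. For $B\subseteq[n]$, $\mathbf 1_B$ is its indicator, $\bar X_B$ is the mean of $X_i$ over $B$, and $\partial B$ is the set of edges with exactly one end in $B$. The maximum degree is $d_{\max}$. A spanning forest consists of a spanning tree of each component. Constants $c,C>0$ may change from line to line, and are absolute unless we say otherwise.

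## 2 Graph-Aligned Vertex Hunting

### 2.1 Assumptions

Let $\mathcal G=([n],\mathcal E)$ be a simple graph. Throughout, $n\ge8$, $2\le K\le p$, and $s,a$ are positive integers with $s\le|\mathcal E|$.

**Assumption 1 (Edge sparsity).** At most $s$ edges $\{i,j\}$ have $W_i\ne W_j$.

**Assumption 2 (Anchor documents).** Each set $S_k=\{i:W_i=\mathbf e_k\}$ has at least $a$ elements.

**Assumption 3 (Distinct topics).** $\lambda_K(A)\ge\sigma$ for some $\sigma\in(0,1]$.

**Remark 1.** Since $\lambda_K(M)\le\lambda_1(W)\lambda_K(A)$, the assumptions of Jung and Donnat imply ours with $a=1$ and $\sigma=c$.

Two graph quantities govern the error. Let $q(t)$ be the largest number of components obtainable by deleting at most $t$ edges, and let
$$
\eta(\phi)=\max_{\emptyset\ne B\subseteq[n]}\frac{\sqrt{|B|}}{|B|+|\partial B|/\phi}.
$$
We abbreviate $q=q(s)$ and $\eta=\eta(s/a)$. We always have $n^{-1/2}\le\eta\le1$, and $\eta$ is large when some small set has a small boundary. Lemma 1 below shows that
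$$
q\le n_{\mathcal C}+s\min\{1,\rho^2(\Gamma)\lambda_{\max}(L)\}.\tag{3}
$$

### 2.2 Estimation procedure

The procedure uses the following result. See Andersen and Feige (2009) for an exposition.

**Räcke's theorem (Räcke, 2008).** *Consider a connected graph on $v$ nodes with positive edge capacities, and let $\mathrm{cap}(B)$ be the capacity of the cut defined by $B$. One can compute in polynomial time polynomially many trees $T$ on the same nodes, not necessarily subgraphs, and convex weights $\omega_T$ such that for every node set $S$,*
$$
\sum_T\omega_T\sum_{e\in T:\ |e\cap S|=1}\mathrm{cap}(B_e)\le C\log(v)\,\mathrm{cap}(S).
$$
*Here $B_e$ is either component of $T-e$.*

**Step 1: Ordering the documents.** Add a root $0$ and build two families of trees on $\{0\}\cup[n]$.

- Take the point of minimum Euclidean norm in the convex hull of the edge indicators of the spanning forests of $\mathcal G$. Write it as a convex combination of at most $|\mathcal E|+1$ forests. In each forest, join one node of every component to $0$.
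- For each $\phi=2^j/n$ with $0\le j\le\lceil3\log_2n\rceil$, give the edges of $\mathcal G$ capacity 1 and join every document to $0$ with capacity $\phi$. Take the trees given by Räcke's theorem.

Each tree orders the documents by depth-first search from $0$. Let $\mathcal I$ be the family of all nonempty intervals of these orders. For a tree edge $e$, the set $B_e$ of documents below $e$ is such an interval. Define
$$
\tau=\frac{1+\sqrt{\log(n^2|\mathcal I|)}}{\sqrt N},\qquad
\|f\|_{\mathcal I}=\min\Big\{\sum_{I\in\mathcal I}|c_I|\sqrt{|I|}\ :\ f=\sum_{I\in\mathcal I}c_I\mathbf 1_I\Big\}.
$$
Since $|\mathcal I|\le n^C$, we have $\tau\le C\sqrt{\log(n)/N}$.

**Step 2: Denoising.** A partition of one order into intervals defines a projection $\Pi$ that averages within each interval. Among all these projections, minimize $\|X-\Pi X\|_F^2+4\tau^2\operatorname{rank}\Pi$. Set $\widehat M=\Pi X$.

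**Step 3: Initialization.** For $k=1,\dots,K$, let $Q$ project onto the orthogonal complement of $\widetilde A_1,\dots,\widetilde A_{k-1}$. Choose $I\in\mathcal I$ maximizing $\|Q\bar X_I\|-2\tau/\sqrt{|I|}$, and set $\widetilde A_k=\bar X_I$.

**Step 4: Recovery of $A$.** Let $u_k$ be the $k$th column of $\widetilde A^\dagger$. Set $\widehat A_k=X^\top\widehat\pi_k$, where
$$
\widehat\pi_k\in\arg\max_{\pi\in\Delta_n}\ \pi^\top Xu_k-2\tau\|u_k\|\,\|\pi\|_{\mathcal I}.
$$

**Step 5: Recovery of $W$.** Set $\widehat W_i\in\arg\min_{w\in\Delta_K}\|\widehat M_i-\widehat A^\top w\|$.

The procedure does not use $s$, $a$ or $\sigma$, and it runs in polynomial time. For the forests in Step 1, see Fujishige (1980) and Grötschel et al. (1988). Step 2 is a dynamic program, Step 4 a linear program, and Step 5 a convex quadratic program.

**Remark 2.** Several ingredients have precedents. Depth-first orders were used for denoising by Madrid Padilla et al. (2018), and mixtures of spanning trees by Fan and Guan (2018). Our choice of forests follows the ideal tree packings of Thorup (2008). Step 3 is a penalized form of the successive projection algorithm (Araújo et al., 2001), and its analysis adapts that of Gillis and Vavasis (2014). Averaging observations before vertex hunting appears in Bhattacharyya and Kannan (2020) and Jin et al. (2024). The main new step is to price such averages by $\|\cdot\|_{\mathcal I}$ and to bound the price of the anchor set by $\eta$ (Lemma 3).

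## 3 Theoretical results

### 3.1 Denoising the frequency matrix

**Theorem 1.** *Under Assumption 1, $\|\widehat M-M\|_F^2\le48\,q\tau^2$ with probability at least $1-3n^{-2}$.*

The proof is in Appendix B.

### 3.2 Estimation of $W$ and $A$

Our main result is proved in Appendix C.

**Theorem 2.** *Let Assumptions 1–3 hold, and put $\psi=\min\{1,\ q/a,\ \eta^2\log^2n\}$. There are absolute constants $C_0,C$ such that if*
$$
N\ge C_0K\sigma^{-6}\log(n)\,\min\{1,\ q/a,\ \eta\log n\},\tag{4}
$$
*then with probability at least $1-3n^{-2}$ there is a permutation matrix $P$ with*
$$
\|\widehat W-WP\|_F\le C\sqrt{\frac{\log n}{N}}\Big(\frac{\sqrt q}{\sigma}+\frac{\sqrt{n\psi}}{\sigma^2}\Big),\qquad
\|\widehat A-P^\top A\|_F\le\frac C\sigma\sqrt{\frac{K\psi\log n}{N}}.
$$

In the bound for $W$, the first term is the cost of denoising and the second is the cost of locating the topics. Neither contains a factor depending on $p$ or $K$. Using $\psi\le q/a$ and (3) gives a direct comparison with (1).

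**Corollary 1.** *Let Assumptions 1–3 hold with $a\ge n/K^2$, and let $N\ge C_0\sigma^{-6}K^3q\log(n)/n$. With probability at least $1-3n^{-2}$,*
$$
\min_P\|\widehat W-WP\|_F\le\frac C{\sigma^2}\sqrt{\frac na\cdot\frac{q\log n}{N}}
\le\frac{CK}{\sigma^2}\sqrt{\frac{\log n}N}\Big(\sqrt{n_{\mathcal C}}+\min\big\{1,\rho(\Gamma)\sqrt{\lambda_{\max}(L)}\big\}\sqrt s\Big).
$$

**Remark 3.** On a path, $\rho^2(\Gamma)\asymp n$, so Corollary 1 gains a factor $\sqrt n$ over (1). On the two-dimensional grid it gains a factor $\sqrt{\log n}$ over the rate $K\log(n)\sqrt{s/N}$ stated by Jung and Donnat. Under the same conditions our error for $A$ is at most $C\sigma^{-1}K^{3/2}\sqrt{q\log(n)/(nN)}$, which is smaller than the rate in their Theorem 4 by a factor $\sqrt n$. For fixed $K$ and $\sigma$, one word per document suffices once $q\log n\ll n$.

### 3.3 Lower bounds

Let $\mathcal F$ be the set of pairs $(W,A)$ satisfying Assumptions 1–3 with $\sigma=1/5$. Let $\mathcal F_0\subseteq\mathcal F$ consist of the pairs that also satisfy
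$$
\lambda_K(M)\ge\frac{\lambda_1(W)}{55},\qquad\kappa(M)\vee\kappa(W)\le110,\qquad\min_j\sum_kA_{kj}\ge\frac K{2p}.\tag{5}
$$
The minimax rate $\mathfrak R$ is the infimum of all $r$ for which some estimator has $\min_P\|\widehat W-WP\|_F\le r$ with probability at least $0.9$ at every point of $\mathcal F$. Define $\mathfrak R_0\le\mathfrak R$ in the same way from $\mathcal F_0$.

For lower bounds, the budget $s$ must leave room for $K$ topics and an anchor set.

**Assumption 4 (Room for the topics).** We have $a\le n/(8K)$. There is a partition $R_1,\dots,R_K$ of $[n]$ with $n/(2K)\le|R_k|\le2n/K$ and at most $s/4$ edges between parts. There is a set $S\subseteq R_1$ with $|S|=2a$ and $|\partial S|\le s/4$.

On the $d$-dimensional grid with $n$ nodes, this holds whenever $a\le n/(8K)$ and $s\ge8Kn^{1-1/d}$. Indeed, every initial segment of the lexicographic order has at most $2n^{1-1/d}$ boundary edges. We can therefore take consecutive segments for the $R_k$ and an initial segment for $S$.

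**Theorem 3.** *Under Assumption 4, the following hold for all $N\ge1$ and $p\ge K$.*

*(a) $\mathfrak R_0^2\ge c\,n/(KaN)$.*

*(b) If $S$ can be partitioned into blocks of size at most $\ell$ with at most $b$ edges between blocks, then, reading $s/0$ as $\infty$,*
$$
\mathfrak R_0^2\ge\frac{c\,n}{KN\log^4n}\cdot\frac{\min\{1,s/b\}^2}{\ell}.
$$

*(c) If $q\ge8K$, then $\mathfrak R_0^2\ge c\,q/(KN)$.*

*(d) If $2d_{\max}\le s\le n/(16K)$, then $\mathfrak R_0^2\ge c\,(s/d_{\max})\min\{1,N^{-1}\log(n/(Ks))\}$.*

The proof is in Appendix D. By part (c), when $K$ is fixed, $a\asymp n$ and $q\ge8K$, the first bound of Corollary 1 is within a factor $\sqrt{\log n}$ of optimal on every graph satisfying Assumption 4.

**Corollary 2.** *No estimator satisfies the conclusion of Theorem 3 of Jung and Donnat (2024) under the hypotheses of that theorem.*

*Proof.* Take the two-dimensional grid with $K=p=2$, $a=1$, $s=16\sqrt n$ and $N\ge C\log n$. Here $\lambda_{\max}(L)\le8$ and $\rho^2(\Gamma)\lesssim\log n$ (Hütter and Rigollet, 2016). By (5), every member of $\mathcal F_0$ satisfies (2). Their condition on $N$ reduces to $N\gtrsim n^{-1/2}\log^2n$, which also holds. Their theorem would give $\mathfrak R_0\lesssim n^{1/4}\log(n)/\sqrt N$. Theorem 3(a) gives $\mathfrak R_0\gtrsim\sqrt{n/N}$, a contradiction for large $n$. ∎

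**Remark 4.** The gap in their proof is in the row-wise bound of their Appendix D. A term of order $\sqrt{K\log(n)/N}$, which bounds $\|ZV\|_{2\to\infty}$, is absorbed there into a term that is smaller by a vanishing factor.

### 3.4 Refinements for special graph structures

For $\gamma\ge1$, call $\mathcal G$ *$\gamma$-homogeneous* if the following holds for all nonempty $B,S\subseteq[n]$: the set $S$ can be partitioned into blocks of size at most $\gamma|B|$, with at most $\gamma|S|\,|\partial B|/|B|$ edges between blocks. In words, a ratio of boundary to size that is achieved somewhere can be achieved everywhere.

Lemma 8 verifies this for vertex-transitive graphs ($\gamma=1$), $d$-dimensional grids ($\gamma=2d$) and trees ($\gamma=d_{\max}$).

**Theorem 4.** *Let $\mathcal G$ be $\gamma$-homogeneous and let Assumption 4 hold. For all $N\ge1$ and $p\ge K$,*
$$
\frac c{\log^2n}\cdot\frac{\sqrt q+\sqrt n\,\eta}{\sqrt N}\ \le\ \mathfrak R_0\ \le\ \mathfrak R\ \le\ C\log^2(n)\,\frac{\sqrt q+\sqrt n\,\eta}{\sqrt N},
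$$
*where $c,C$ depend only on $K$ and $\gamma$. The estimator of Section 2.2 attains the upper bound, and it does so on every graph.*

**Corollary 3 (Grids).** *Fix $K$ and $d$. Let $\mathcal G$ be the $d$-dimensional grid, with $s\ge8Kn^{1-1/d}$ and $a\le n/(8K)$. Up to factors of order $\log^2n$, both $\mathfrak R_0$ and $\mathfrak R$ equal*
$$
\sqrt{\frac sN}+\sqrt{\frac nN}\,\min\Big\{1,\frac sa\Big\}^{\min(d,2)/2}.
$$
*Suppose also that $d\ge2$, $a\ge\sqrt{ns}\log n$, $N\ge\log n$, and $s\le n^{1-\alpha}$ for a fixed $\alpha>0$. Then for large $n$ there is no logarithmic gap: $\mathfrak R_0\asymp\mathfrak R\asymp\sqrt{s\log(n)/N}$.*

Both results are proved in Appendix E. Up to logarithmic factors, a grid of dimension at least two therefore has three regimes.

| Anchors per topic | Minimax rate | Limiting factor |
|---|---|---|
| $a\le s$ | $\sqrt{n/N}$ | the graph does not help |
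| $s\le a\le\sqrt{ns}$ | $(s/a)\sqrt{n/N}$ | locating the topics |
| $a\ge\sqrt{ns}$ | $\sqrt{s/N}$ | denoising |

## 4 Conclusion

The benefit of a document graph depends on the number of anchor documents and on the isoperimetry of the graph, as well as on the sparsity $s$. Accounting for both gives an upper bound on every graph and the minimax rate, up to logarithmic factors, on homogeneous graphs.

Two questions remain open. We have not determined the exact logarithmic factors in Theorem 4. On inhomogeneous graphs with an intermediate number of anchors, our upper and lower bounds need not match. The estimator is also meant as a theoretical benchmark: we have not optimized its running time or tested it on data.

## Appendix A. Analysis of the orders

**Lemma 1.** *If $t'\ge t>0$, then $q(t')\le2(t'/t)\,q(t)$. Moreover, (3) holds.*

*Proof.* Delete at most $t'$ edges to leave $k=q(t')$ components. Their boundary sizes sum to at most $2t'$. The $j=\lfloor kt/(2t')\rfloor<k$ smallest boundaries therefore contain at most $t$ edges in total. Deleting these leaves at least $j+1\ge kt/(2t')$ components.

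For (3), let $F$ be a set of at most $s$ edges whose deletion leaves $q$ components. Every spanning forest has at least $q-n_{\mathcal C}$ edges in $F$. By Kirchhoff's theorem, a uniform spanning forest contains the edge $e$ with probability
$$
(\Gamma\Gamma^\dagger)_{ee}=\|\Gamma\Gamma^\dagger\mathbf e_e\|^2\le\min\{1,\lambda_{\max}(L)\rho^2(\Gamma)\}.
$$
Sum this over $e\in F$. ∎

**Lemma 2.** *Under Assumption 1, one of the orders can be partitioned into at most $6q$ intervals on each of which $W_i$ is constant.*

*Proof.* Let $x=\sum_T\omega_T\mathbf 1_T$ be the minimum-norm point of Step 1, with all $\omega_T>0$. By optimality, $\langle x,\mathbf 1_T\rangle\ge\|x\|^2$ for every spanning forest $T$. Averaging shows that equality holds for the forests in the combination. They are therefore minimum-weight forests for the edge weights $x$.

Let $F$ have the form $\{e:x_e>v\}$ or $\{e:x_e\ge v\}$. A minimum-weight forest contains a spanning forest of $\mathcal G-F$, so it has at most $q(|F|)-n_{\mathcal C}$ edges in $F$. Hence
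$$
\sum_{e\in F}x_e\le q(|F|)-n_{\mathcal C}.
$$
Take $v$ to be the $s$th largest entry of $x$. Fewer than $s$ entries exceed $v$, so they sum to at most $q-n_{\mathcal C}$. Let $t'\ge s$ be the number of entries that are at least $v$. By Lemma 1, $vt'\le q(t')\le2t'q/s$, so $sv\le2q$. Any $s$ entries of $x$ thus sum to at most $3q-n_{\mathcal C}$.

Consequently, some forest in the combination has at most $3q-n_{\mathcal C}$ edges across which $W$ changes. Mark these edges and the $n_{\mathcal C}$ root edges. The at most $3q$ intervals $B_e$ below marked edges cover $[n]$, and their endpoints split the order into at most $6q$ intervals. Two documents in the same interval are joined by a path of unmarked tree edges, so they have the same row of $W$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, each $S_k$ contains an interval $I_k\in\mathcal I$ and supports a vector $\pi_k\in\Delta_n$ such that*
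$$
|I_k|^{-1}\le C\min\{1,\ q/a,\ \eta\log n\},\qquad\|\pi_k\|_{\mathcal I}\le\min\{|I_k|^{-1/2},\ C\sqrt\psi\}.
$$

*Proof.* Since $1/n\le s/a\le n^2$, Step 1 uses some $\phi\in[s/a,2s/a]$. In the corresponding graph, $\mathrm{cap}(B)=|\partial B|+\phi|B|$ for $B\subseteq[n]$. Assumptions 1 and 2 give $|\partial S_k|\le s\le\phi|S_k|$, so $\mathrm{cap}(S_k)\le2\phi|S_k|$.

By Räcke's theorem, there is a tree whose set $F$ of edges with exactly one end in $S_k$ satisfies
$$
\sum_{e\in F}\mathrm{cap}(B_e)\le C\phi|S_k|\log n.
$$
The root is not in $S_k$. Summing the increments of $\mathbf 1_{S_k}$ along paths from the root gives $\mathbf 1_{S_k}=\sum_{e\in F}\pm\mathbf 1_{B_e}$. The definition of $\eta(\cdot)$ gives $\sqrt{|B|}\le\eta(\phi)\,\mathrm{cap}(B)/\phi$ and $\eta(\phi)\le2\eta$. Therefore
$$
\|\mathbf 1_{S_k}\|_{\mathcal I}\le\sum_{e\in F}\sqrt{|B_e|}\le C\eta|S_k|\log n.\tag{6}
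$$

Let $I_k$ be a largest member of $\mathcal I$ contained in $S_k$. The set $S_k$ is a union of at most $2|F|$ intervals, and (6) gives $|F|\le C\eta|S_k|\log n$. By Lemma 2, $S_k$ is also a union of at most $6q$ intervals. Together with $|I_k|\ge1$, this proves the first bound. For the second, let $\pi_k$ be whichever of $\mathbf 1_{I_k}/|I_k|$ and $\mathbf 1_{S_k}/|S_k|$ has the smaller $\|\cdot\|_{\mathcal I}$ norm. ∎

## Appendix B. Analysis of the denoising step

**Lemma 4.** *With probability at least $1-3n^{-2}$, both of the following hold.*

*(i) $\|Z^\top f\|\le\tau\|f\|_{\mathcal I}$ for all $f\in\mathbb R^n$.*

*(ii) For every projection $\Pi$ in Step 2, the matrix $\Theta=\Pi M-M$ satisfies $\langle Z,\Theta\rangle\le\tau\sqrt{\operatorname{rank}\Pi}\,\|\Theta\|_F$.*

*Proof.* The vector $Z^\top\mathbf 1_I$ is $1/N$ times a sum of $N|I|$ independent centered word indicators. So $\mathbb E\|Z^\top\mathbf 1_I\|\le\sqrt{|I|/N}$, and changing one word changes the norm by at most $\sqrt2/N$. McDiarmid's inequality gives
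$$
\mathbb P\big(\|Z^\top\mathbf 1_I\|>\tau\sqrt{|I|}\big)\le(n^2|\mathcal I|)^{-1}.
$$
By a union bound and the triangle inequality, (i) fails with probability at most $n^{-2}$.

For fixed $\Pi$, each word of document $i$ contributes to $\langle Z,\Theta\rangle$ a centered variable with range at most $\sqrt2\|\Theta_i\|/N$. If $\Pi$ has rank $r$, Hoeffding's inequality bounds the probability that it violates (ii) by $e^{-rN\tau^2}\le(n^2|\mathcal I|)^{-r}$. There are at most $|\mathcal I|^r$ such projections, and $\sum_{r\ge1}n^{-2r}\le2n^{-2}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4. Let $\Pi$ be the selected projection, $r$ its rank, and $E=\widehat M-M$. Comparison with the partition of Lemma 2 gives
$$
\|X-\widehat M\|_F^2+4\tau^2r\le\|X-M\|_F^2+24\tau^2q.
$$
Equivalently, $\|E\|_F^2\le2\langle Z,E\rangle-4\tau^2r+24\tau^2q$.

The decomposition $E=\Pi Z+\Theta$ is orthogonal, so $\|\Theta\|_F\le\|E\|_F$. By (i), $\|\Pi Z\|_F^2\le r\tau^2$. By (ii),
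$$
2\langle Z,E\rangle\le2r\tau^2+2\tau\sqrt r\,\|E\|_F\le4r\tau^2+\tfrac12\|E\|_F^2.
$$
Hence $\|E\|_F^2\le48q\tau^2$. ∎

## Appendix C. Analysis of the estimation of $W$ and $A$

We work under the hypotheses of Theorem 2 and on the event of Lemma 4. Put
$$
\epsilon=\max_k\frac\tau{\sqrt{|I_k|}},\qquad\nu=\max_k\|\pi_k\|_{\mathcal I},\qquad\delta=\frac{71\epsilon}{\sigma^2}.
$$
Lemma 3 gives $\tau\nu\le\epsilon$ and $\nu\le C\sqrt\psi$. For $C_0$ large enough, Lemma 3 and (4) give $\sqrt K\,\delta\le\sigma/4$. Probability vectors are at distance at most $\sqrt2$, so
$$
\|A^\top w-A_k\|\le\sqrt2\,(1-w_k)\qquad(w\in\Delta_K).\tag{7}
$$

**Lemma 5 (Initialization).** *After relabeling the topics, $\|\widetilde A_k-A_k\|\le\delta$ for all $k$.*

*Proof.* Suppose the claim holds for all $l<k$, and let $Q$ be the projection at step $k$. Let $A'$ be $A$ with row $l$ replaced by $\widetilde A_l$ for each $l<k$. Weyl's inequality gives $\lambda_K(A')\ge3\sigma/4$.

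For distinct $l,l'\ge k$, both $QA_l$ and $Q(A_l-A_{l'})$ have the form $A'^\top v$ with $v_l=1$. Their norms are therefore at least $3\sigma/4$. For $l<k$ we have $\|QA_l\|\le\delta\le\sigma/4$. With $R=\max_l\|QA_l\|\le1$, it follows that
$$
R^2-\|QA_l\|^2\ge\frac{\sigma^2}2\quad(l<k),\qquad\|Q(A_l-A_{l'})\|\ge\frac\sigma2\quad(l\ge k,\ l'\ne l).
$$

Let $I$ be the selected interval and $w$ the mean of $W_i$ over $I$. By Lemma 4(i), the score of $I$ is at most $\|QA^\top w\|-\tau/\sqrt{|I|}$. If $l$ attains $R$, the score of $I_l$ is at least $R-3\epsilon$. Since $\|QA^\top w\|\le R$, we obtain $\tau/\sqrt{|I|}\le3\epsilon$ and
$$
\begin{aligned}
6\epsilon\ge R^2-\|QA^\top w\|^2
&=\sum_lw_l\big(R^2-\|QA_l\|^2\big)+\frac12\sum_{l,l'}w_lw_{l'}\|Q(A_l-A_{l'})\|^2\\
&\ge\frac{\sigma^2}8\Big(\sum_{l<k}w_l+\sum_{l\ge k}w_l(1-w_l)\Big)\ \ge\ \frac{\sigma^2}8\Big(1-\max_{l\ge k}w_l\Big).
\end{aligned}
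$$
Relabel the topics $l\ge k$ so that the last maximum is attained at $k$. By (7), $\|\widetilde A_k-A_k\|\le3\epsilon+48\sqrt2\,\epsilon/\sigma^2\le\delta$. ∎

**Lemma 6 (Refinement).** *With the same labeling, $\|\widehat A_k-A_k\|\le15\tau\nu/\sigma$ for all $k$.*

*Proof.* By Lemma 5, $\lambda_K(\widetilde A)\ge3\sigma/4$. Thus $\widetilde Au_k=\mathbf e_k$ and $\|u_k\|\le4/(3\sigma)$. Consequently,
$$
|\langle A_l,u_k\rangle-\mathbf 1\{l=k\}|\le\frac{4\delta}{3\sigma}\le\frac1{3\sqrt K}<\frac14.
$$
Let $w=W^\top\widehat\pi_k$. By this display and Lemma 4(i), the objective of Step 4 at $\widehat\pi_k$ is at most
$$
\langle A_k,u_k\rangle-\tfrac12(1-w_k)-\tau\|u_k\|\,\|\widehat\pi_k\|_{\mathcal I}.
$$
At $\pi_k$ it is at least $\langle A_k,u_k\rangle-3\tau\|u_k\|\nu$. Comparing the two gives $1-w_k\le8\tau\nu/\sigma$ and $\|\widehat\pi_k\|_{\mathcal I}\le3\nu$. Since $\widehat A_k=A^\top w+Z^\top\widehat\pi_k$, (7) gives
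$$
\|\widehat A_k-A_k\|\le8\sqrt2\,\tau\nu/\sigma+3\tau\nu\le15\tau\nu/\sigma.\qquad∎
$$

**Proof of Theorem 2.** Lemma 6 and $\nu\le C\sqrt\psi$ give the bound for $A$. Since $15\tau\nu/\sigma\le\delta$, we also have $\lambda_K(\widehat A)\ge3\sigma/4$.

The vector $\widehat A^\top\widehat W_i$ is the projection of $\widehat M_i$ onto a convex set containing $\widehat A^\top W_i$. Therefore
$$
\frac{3\sigma}4\|\widehat W_i-W_i\|\le\|\widehat A^\top(\widehat W_i-W_i)\|\le\|\widehat M_i-\widehat A^\top W_i\|\le\|\widehat M_i-M_i\|+\frac{15\tau\nu}\sigma.
$$
The bound of Theorem 1 holds on the same event. Taking the $\ell_2$ norm over $i$ gives
$$
\|\widehat W-W\|_F\le\frac{4\tau}{3\sigma}\Big(\sqrt{48q}+\frac{15\sqrt n\,\nu}\sigma\Big).\qquad∎
$$

## Appendix D. Analysis of the lower bounds

### D.1 A family of models

Let $\theta\in[1/2,3/4]$, and let $x_i\in[1/4,\theta]$ for $i\in R_1$. Let $H$ be the $K\times K$ identity matrix with its first row replaced by $(\theta,1-\theta,0,\dots,0)$. Set
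$$
A=\frac12[\,H\ \ 0\,]+\frac1{2p}\mathbf 1_K\mathbf 1_p^\top,\qquad
W_i=\begin{cases}\frac{x_i}\theta\mathbf e_1+\big(1-\frac{x_i}\theta\big)\mathbf e_2,&i\in R_1,\\ \mathbf e_k,&i\in R_k,\ k\ge2.\end{cases}
$$
A document in $R_1$ is an anchor for topic 1 exactly when $x_i=\theta$. Every other topic has at least $a$ anchors.

*Every such pair satisfies Assumption 3 with $\sigma=1/5$, and (5).* Since $H\mathbf 1_K=\mathbf 1_K$, the cross term in $\|A^\top v\|^2$ is nonnegative, so $\|A^\top v\|\ge\|H^\top v\|/2$. Also $\|H^{-1}\|_{\rm op}\le\sqrt6$. Hence $\lambda_K(A)\ge1/5$. The bounds $\lambda_1(A)\le2$ and $\sum_kA_{kj}\ge K/(2p)$ are immediate.

For $i\in R_1$ and $z=\langle W_i,v\rangle$, we have $|v_1|\le3|z|+2|v_2|$, because $x_i/\theta\ge1/3$. So $\|v\|^2\le14(z^2+\sum_{k\ge2}v_k^2)$, which gives $\lambda_K(W)^2\ge n/(28K)$. The rows of $W$ sum to 1 and its columns sum to at most $4n/K$, so $\lambda_1(W)^2\le4n/K$. Thus $\kappa(W)\le11$, and (5) follows from $M=WA$.

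*Reduction to coins.* The law of the documents outside $R_1$ does not depend on $(\theta,x)$. For $i\in R_1$,
$$
M_i=\tfrac12\big(x_i\mathbf e_1+(1-x_i)\mathbf e_2\big)+\tfrac1{2p}\mathbf 1_p.
$$
Each word of this document can be simulated from one Bernoulli$(x_i)$ coin. We may therefore assume that the coins are observed. We will use the following fact.

$(*)$ The laws of $v$ fair coins and of $v$ coins with parameter $1/2\pm1/(4\sqrt v)$ have $\chi^2$ divergence at most $e^{1/4}-1$. Their total variation distance is thus at most $0.27$.

### D.2 Matching moments

For part (b), we hide a shift of the largest value of $x$ behind a few blocks with smaller values. Carpentier et al. (2021) use this idea, with moment matching, to bound the risk of estimating the minimum of a Gaussian mean vector. We give an explicit construction.

**Lemma 7.** *Let $D\ge1$ be an integer, $r>0$, $\varepsilon\in(0,1]$ and $t=\varepsilon r/(5D^2)$. There are probability measures $\mu_0$ on $[-r,0]$ and $\mu_1$ on $[-r,t]$ with the same first $D$ moments, such that $\mu_0(\{0\})\ge1-\varepsilon$ and $\mu_1(\{t\})\ge1-\varepsilon$.*

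*Proof.* Put $u=\varepsilon/5$ and $\xi_j=-rj^2/D^2$ for $0\le j\le D$. By Lagrange interpolation, every polynomial $f$ of degree at most $D$ satisfies
$$
f(t)=\sum_{j=0}^D\beta_jf(\xi_j),\qquad\beta_j=\prod_{0\le i\le D,\ i\ne j}\frac{u+i^2}{i^2-j^2}.
$$
We have $1\le\beta_0\le e^{\pi^2u/6}$. For $j\ge1$,
$$
|\beta_j|\le\frac{u\beta_0}{j^2}\prod_{1\le i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{u\beta_0}{j^2}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac{2u\beta_0}{j^2}.
$$
So $\sum_{j\ge1}|\beta_j|\le(\pi^2/3)e^{\pi^2/30}u\le\varepsilon$. The measures $\sum_j\beta_j^+\delta_{\xi_j}$ and $\delta_t+\sum_j\beta_j^-\delta_{\xi_j}$ have equal moments of orders $0,\dots,D$, and their common mass is at least 1. Normalizing them gives $\mu_0$ and $\mu_1$. ∎

### D.3 Proof of Theorem 3

We use the pseudometric $\mathrm{dist}(W,W')=\min_P\|W-W'P\|_F$.

**Parts (a) and (b).** Set $x_i=1/4$ on $R_1\setminus S$, a set of at least $n/(4K)$ documents. We compare $\theta=1/2$ with $\theta=1/2+t$, where $0<t\le1/4$. For $i\in R_1\setminus S$, the largest entries of $W_i$ in the two cases differ by $t/(1+2t)\ge2t/3$. Whatever the values of $x$ on $S$, the two mixture matrices therefore satisfy $\mathrm{dist}\ge(t/3)\sqrt{n/K}$.

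Suppose we find a prior on $(x_i)_{i\in S}$ for each value of $\theta$ with two properties:

- each prior gives mass at least $0.9$ to $\mathcal F_0$;
- the two resulting laws of the coins are within $0.27$ in total variation.

An estimator with error below $(t/6)\sqrt{n/K}$, with probability $0.9$ throughout $\mathcal F_0$, would give a test for $\theta$ whose two error probabilities sum to at most $0.4$. This is impossible, since $0.4<1-0.27$. Hence
$$
\mathfrak R_0\ge\frac t6\sqrt{\frac nK}.\tag{8}
$$

For (a), take $x_i=\theta$ on $S$ and $t=1/(4\sqrt{2aN})$. Both models lie in $\mathcal F_0$, and $(*)$ bounds the total variation. Now (8) gives (a).

For (b), apply Lemma 7 with
$$
D=\lceil\log_2(2n)\rceil,\qquad r=\frac1{4\sqrt{N\ell}},\qquad\varepsilon=\frac1{80}\min\{1,s/b\}.
$$
Independently for each block, draw $\xi$ and set $x_i=1/2+\xi$ on the whole block. Use $\xi\sim\mu_0$ when $\theta=1/2$, and $\xi\sim\mu_1$ when $\theta=1/2+t$. In both cases $x_i\in[1/4,\theta]$, and each block consists of anchors with probability at least $1-\varepsilon$.

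The expected number of edges inside $S$ across which $W$ changes is at most $2\varepsilon b\le s/40$. The expected number of non-anchors in $S$ is at most $a/40$. By Markov's inequality, with probability at least $1-1/20-1/40>0.9$, these numbers are at most $s/2$ and $a$ respectively. The boundaries of $S$ and of the $R_k$ contribute at most $s/2$ further edges. The model then lies in $\mathcal F_0$.

A block has $v\le N\ell$ coins, which we code as signs $\zeta_1,\dots,\zeta_v$. Given $\xi$, their density relative to fair coins is
$$
\prod_l(1+2\xi\zeta_l)=\sum_{J\subseteq[v]}(2\xi)^{|J|}\prod_{l\in J}\zeta_l.
$$
The products on the right are orthonormal under fair coins. By moment matching and $|\xi|\le r$, the squared $L^2$ distance between the two mixture densities is at most
$$
\sum_{j>D}\binom vj4^j\cdot4r^{2j}\le4\sum_{j>D}\frac{4^{-j}}{j!}\le4^{-D}.
$$
The total variation for one block is thus at most $2^{-D-1}\le1/(4n)$. Over all blocks it is at most $1/4$. Now (8), with $t=\varepsilon r/(5D^2)$, gives (b).

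**Parts (c) and (d).** These parts do not use $S$, so we may relabel the regions. Fix $\theta=1/2$. In each part we build a subfamily of $\mathcal F_0$ indexed by $j$ coordinates, which control disjoint sets of documents. These sets cover at most half of $R_1$, and $x_i=1/2$ on the rest of $R_1$.

Within such a family, $\mathrm{dist}$ equals the Frobenius distance. Indeed, any two members share at least $n/(4K)$ anchors of each topic, so a nontrivial permutation gives squared distance at least $n/K$. The identity gives at most $n/(2K)$.

Draw the coordinates independently and uniformly. Suppose that every estimator misidentifies each coordinate with probability at least $1/4$, and that each differing coordinate adds $h$ to the squared Frobenius distance. Replace a given estimator by the nearest member of the family, which at most doubles its error. The expected fraction of wrong coordinates is at least $1/4$, so this fraction is at least $1/8$ with probability at least $1/7>0.1$. Hence $\mathfrak R_0^2\ge jh/32$.

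For (c), Lemma 1 shows that deleting some set of at most $s/2$ edges leaves at least $q/4$ components. One region, say $R_1$, meets $k\ge q/(4K)\ge2$ of them. Take the $j=\lfloor k/2\rfloor$ smallest of these intersections. On each such set $B$, let $x$ be constant, equal either to $1/2$ or to $1/2-1/(4\sqrt{N|B|})$. Then $W$ changes across at most $3s/4$ edges, and $h=1/(2N)$. By $(*)$, each coordinate is misidentified with probability at least $1/4$. This proves (c).

For (d), take $j=\lfloor s/(2d_{\max})\rfloor$ disjoint groups of $g=\lfloor n/(4Ks)\rfloor\ge4$ documents in $R_1$. Put $t^2=\min\{1,N^{-1}\log g\}/16$. In each group, one chosen document has $x_i=1/2-t$ and the others have $x_i=1/2$. Again $W$ changes across at most $3s/4$ edges, and $h=16t^2$. Each choice has Kullback–Leibler divergence at most $4Nt^2\le\frac14\log g$ from fair coins. By Fano's inequality, the choice is misidentified with probability at least $1-\frac14-\frac{\log2}{\log g}\ge\frac14$. This proves (d). ∎

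## Appendix E. Analysis of special graph structures

We use the edge-isoperimetric inequality of Bollobás and Leader (1991) in the following weak form. In the $d$-dimensional grid with $n$ nodes,
$$
|\partial B|\ge|B|^{1-1/d}\qquad\text{whenever }1\le|B|\le n/2.\tag{9}
$$

**Lemma 8.** *Vertex-transitive graphs are $1$-homogeneous, $d$-dimensional grids are $2d$-homogeneous, and trees are $d_{\max}$-homogeneous.*

*Proof.* Fix nonempty sets $B$ and $S$.

*Vertex-transitive graphs.* We use a random-order partition in the style of Călinescu et al. (2004). Order the automorphisms uniformly at random, and assign node $i$ to the first automorphism $g$ with $i\in gB$. The resulting blocks have size at most $|B|$.

The sets $G_i=\{g:i\in gB\}$ all have the same size. An edge $\{i,j\}$ is therefore cut with probability
$$
\frac{|G_i\triangle G_j|}{|G_i\cup G_j|}\le\frac{2|G_i\setminus G_j|}{|G_i|}.
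$$
If $g$ is uniform on $G_i$, then $g^{-1}i$ is uniform on $B$. So $\sum_{j\sim i}|G_i\setminus G_j|/|G_i|=|\partial B|/|B|$. The expected number of cut edges inside $S$ is thus at most $|S||\partial B|/|B|$.

*Grids.* If $|B|>n/2$, use a single block. Otherwise use a randomly shifted tiling by cubes of side $\lfloor|B|^{1/d}\rfloor$. Each of the at most $d|S|$ edges inside $S$ is cut with probability at most $2|B|^{-1/d}$. By (9), this is at most $2|\partial B|/|B|$.

*Trees.* If $B=[n]$, use a single block. Otherwise $|\partial B|\ge1$. Root the components of the forest induced on $S$, and repeatedly detach a minimal descendant subtree with at least $|B|$ nodes. Each detached subtree has at most $d_{\max}|B|$ nodes and costs at most one edge. There are at most $|S|/|B|$ of them, and the remaining components have fewer than $|B|$ nodes. ∎

**Proof of Theorem 4.** If (4) holds, the upper bound follows from Theorem 2. If (4) fails, then $N\le C\eta\log^2n$, so $\eta/\sqrt N\ge\eta/N\ge c/\log^2n$. The upper bound then follows from the trivial inequality $\|\widehat W-W\|_F\le\sqrt{2n}$.

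For the lower bound, let $B$ attain the maximum defining $\eta$. By homogeneity, Theorem 3(b) applies with $\ell=\gamma|B|$ and $b=2\gamma a|\partial B|/|B|$. For these values,
$$
\frac{\min\{1,s/b\}}{\sqrt\ell}\ge\frac1{2\gamma^{3/2}}\cdot\frac{\sqrt{|B|}}{\max\{|B|,\ a|\partial B|/s\}}\ge\frac\eta{2\gamma^{3/2}}.
$$
This gives the term $\sqrt n\,\eta$. If $q\ge8K$, Theorem 3(c) gives the term $\sqrt q$. Otherwise $q\le8Kn\eta^2$, so that term is already accounted for. ∎

**Proof of Corollary 3.** The grid is connected, so $q\le s+1$. Isolating nodes one at a time gives $q\ge s/(2d)$. It remains to evaluate $\eta$ at $\phi=s/a\ge n^{-1/d}$.

If $d=1$, every nonempty $B\ne[n]$ has $|\partial B|\ge1$, so its ratio in the definition of $\eta$ is at most $\sqrt\phi/2$. The set $[n]$ has ratio $n^{-1/2}\le\sqrt\phi$. An initial segment of length $\lceil1/\phi\rceil$ gives the matching lower bound. Hence $\eta\asymp\min\{1,\sqrt\phi\}$.

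If $d\ge2$, (9) bounds the ratio by $\phi$ when $|B|\le n/2$. Larger sets have ratio at most $\sqrt{2/n}\le\sqrt2\,\phi$. A singleton has ratio at least $\phi/(\phi+2d)$. Hence $\eta\asymp\min\{1,\phi\}$. Theorem 4 and Lemma 8 now give the first claim.

Under the additional hypotheses, $n\psi\lesssim s$. Also $\eta\log^2n\lesssim\sqrt{s/n}\,\log n\to0$, so (4) holds for large $n$. Theorem 2 gives $\mathfrak R\lesssim\sqrt{s\log(n)/N}$, and Theorem 3(d) gives the matching lower bound on $\mathfrak R_0$. ∎

## References

Andersen, R. and Feige, U. (2009). Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.

Araújo, M. C. U., Saldanha, T. C. B., Galvão, R. K. H., Yoneyama, T., Chame, H. C. and Visani, V. (2001). The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. *Chemometrics and Intelligent Laboratory Systems* 57.

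Bhattacharyya, C. and Kannan, R. (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\text{data}))$ time via subset smoothing. *SODA*. arXiv:1904.06738.

Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.

Călinescu, G., Karloff, H. and Rabani, Y. (2004). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49. arXiv:1809.08330.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics* 46.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5.

Gillis, N. and Vavasis, S. A. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 36.

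Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *COLT*.

Jin, J., Ke, Z. T., Moryoussef, G., Tang, J. and Wang, J. (2024). Improved algorithm and bounds for successive projection. arXiv:2403.11013.

Jung, Y. J. and Donnat, C. (2024). Graph topic modeling for documents with spatial or covariate dependencies. arXiv:2412.14477.

Ke, Z. T. and Wang, J. (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

Klopp, O., Panov, M., Sigalla, S. and Tsybakov, A. B. (2023). Assigning topics to documents by successive projections. *Annals of Statistics* 51. arXiv:2107.03684.

Madrid Padilla, O. H., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs. *Journal of Machine Learning Research* 18.

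Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.

Thorup, M. (2008). Minimum $k$-way cuts via deterministic greedy tree packing. *STOC*.
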